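\documentclass[12pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{The welfare cost of regulated stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a quasilinear matching market, a regulator who signs every contract guarantees a setwise stable outcome if the other agents' valuations are submodular. We determine how much surplus this stability can cost. If the regulator's valuation is also submodular, every setwise stable outcome attains at least $1/H(m)$ of the maximal surplus, where $m$ is the number of agreements in an efficient outcome and $H(m)=1+\frac12+\dots+\frac1m$. The bound is sharp even for the best stable outcome. The worst-case loss factor is $(\frac12+o(1))\ln^2m$ for a subadditive regulator and unbounded for an unrestricted one. To many independent copies of any such market, one can add a joint venture of vanishing relative size that forces the regulator's optimum in all copies but one. As a result, all stable outcomes can lose a logarithmic factor even when every valuation satisfies gross substitutability.
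\end{abstract}

\section{Introduction}

In the standard models of matching with transferable utility, the conditions that make stable outcomes exist also make them efficient (e.g., \citealp{KC82,HKNOW13}). The reason is that stability comes from competitive equilibrium.

\citet{H26} finds a different source of stability. Suppose that one agent, the regulator, signs every contract, and that the others satisfy hereditary individual rationality (HIR), which under quasilinear utilities means that their valuations are submodular. Then the individually rational outcome that the regulator likes best is setwise stable. No prices clear this market, and no welfare theorem comes with the result. We ask how much surplus regulated stability sacrifices, and whether the loss can be avoided by selecting another stable outcome.

Transfers are unrestricted, so one might expect no loss at all. However, an agent can cancel its contracts one at a time, and therefore pays no more than marginal value for each. Its inframarginal surplus cannot be used to buy anyone's consent. We measure the consequences in quasilinear markets with submodular ordinary agents. Let $m$ be the number of agreements in an efficient outcome and $H(m)$ the $m$th harmonic number. The table gives the supremum, over such markets, of maximal surplus divided by the surplus of a setwise stable outcome.

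\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
Regulator's valuation & Best stable outcome & Worst stable outcome\\
\midrule
Submodular & $H(m)$ & $H(m)$\\
Subadditive & $H(m)$ & $(\frac12+o(1))\ln^2m$\\
Unrestricted & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

The first row covers a regulator who maximizes revenue subject to any system of caps. In that row the loss is also bounded independently of market size. It is at most $e+\ln d$ if no ordinary agent signs more than $d$ agreements in the efficient outcome, and it can approach $H(d)$. In an application to exclusive licensing, we show that no objective assigned to the regulator in advance has a better worst-case guarantee than revenue.

The regulator's optimum may look like an extreme selection, useful mainly for proving existence. We show that a small perturbation of a large market can eliminate every alternative. Take $n$ independent copies of a market, where $n$ is a square. We add two firms with a joint venture worth $O(\sqrt n)$, after which every setwise stable outcome is the regulator's optimum in $n-1$ of the copies. The new firms satisfy gross substitutability, and so does the regulator if its original valuation is additive. Thus a venture with an arbitrarily small share of the surplus can take a gross-substitutes market that has an efficient stable outcome and make all of its stable outcomes logarithmically inefficient.

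Earlier results on the efficiency of setwise stable outcomes in multilateral matching are qualitative. \citet{BH21} show that these outcomes are efficient for all preferences if and only if the structure of possible ventures is acyclic. \citet{H23} identifies them with the constrained efficient outcomes under a scale-economies condition. We know of no earlier bound on the fraction of surplus they attain under HIR.

The closest quantitative work concerns item pricing. Logarithmic revenue guarantees appear in \citet{BBM08}, and \citet{BNP14} show that a monopolist selling items to one submodular buyer causes a welfare loss of logarithmic order. Marginal-value pricing, the harmonic valuation, and averaging over random subsets come from that literature. For one ordinary agent and a revenue-maximizing regulator, Proposition~\ref{prop:subadd}(i) is essentially the bound of \citet{BNP14}. Our main upper bounds concern all stable outcomes. They require a deviation that compensates every signatory of a set of multilateral contracts at once, however the current surplus is divided. Likewise, our lower bounds on the best stable outcome must exclude every division of surplus, and not only the monopolist's. For comparison, \citet{FGL15} show that requiring two submodular buyers to receive demanded bundles at item prices can cost a factor of the order of the square root of the number of items. Setwise stability costs at most a logarithmic factor in the same markets. The conditional equilibria of \citet{FKL12} lose at most a factor of two, but they are not required to resist coalitions.

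We use three further known tools. The first is the potential of \citet{HM89}, in the random-partition form of \citet{C14}. The second is the harmonic potential of cost-sharing games (\citealp{R73,ADKTWR08}); for those games, \citet{EFM09} bound the inefficiency of strong equilibria by a harmonic number. The third is the ring gadget from the hardness proof for three-dimensional matching (\citealp{GJ79}).

Section~\ref{sec:frame} sets out the model and the basic lemmas. Section~\ref{sec:submod} treats submodular regulators and exclusive licensing, and Section~\ref{sec:subadd} treats more general regulators. Section~\ref{sec:rep} studies replicated markets and gross substitutes. The appendix contains the remaining proofs.

\section{Framework}\label{sec:frame}

\subsection{Preliminaries}

We work in the quasilinear version of the model of \citet{H26}. The finite set of agents $I$ consists of the regulator $r$ and a set $J$ of ordinary agents. Each agreement $w$ in a finite set $\Omega$ has signatories $N(w)$, comprising $r$ and at least one ordinary agent. A \textbf{portfolio} is a set $\Psi\subseteq\Omega$. We write $\Psi_i$ for the agreements in $\Psi$ that $i$ signs and $N(\Psi)$ for the agents who sign at least one.

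A \textbf{contract} is an agreement $w$ together with payments $(t_i^w)_{i\in N(w)}$ that sum to zero. An \textbf{outcome} $Y$ is a set of contracts for distinct agreements. Its portfolio is $\tau(Y)$, its signatories are $N(Y)=N(\tau(Y))$, and the contracts signed by $i$ form the bundle $Y_i$.

Agent $i$ has a valuation $v_i:2^{\Omega_i}\to\R\cup\{-\infty\}$ with $v_i(\varnothing)=0$, and we abbreviate $v_i(\Psi_i)$ to $v_i(\Psi)$. Utility and \textbf{surplus} are
\[
 u_i(Y)=v_i(\tau(Y))-\sum_{w\in\tau(Y)_i}t_i^w,
 \qquad W(\Psi)=\sum_{i\in I}v_i(\Psi).
\]
Thus $W(Y):=W(\tau(Y))=\sum_iu_i(Y)$. A portfolio is \textbf{feasible} if its surplus is finite. Let $W^*$ be the maximal surplus. In stating ratios we assume $W^*>0$, fix a portfolio $\Psi^*$ that attains it, and put
\[
 m=|\Psi^*|,\qquad d=\max_{i\in J}|\Psi_i^*|.
\]
Let $H(k)=\sum_{j=1}^k1/j$, with $H(0)=0$.

A valuation is \textbf{submodular} if $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S$ and $T$. It is \textbf{subadditive} if this holds for all disjoint $S$ and $T$. In either case, the subsets of a portfolio of finite value have finite value. A valuation is \textbf{constrained additive} if it is additive on a family closed under taking subsets and equals $-\infty$ elsewhere. Such valuations are submodular. A valuation satisfies \textbf{gross substitutability} (GS) if, whenever $S$ is demanded at some prices and some prices then rise, a portfolio demanded at the new prices contains all members of $S$ whose prices did not change.

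\emph{Throughout the paper, every ordinary agent has a submodular valuation.}

\subsection{Setwise stability}

A bundle is \textbf{individually rational} (IR) for its holder if none of its subsets gives higher utility. An outcome is IR if all agents' bundles are. Utilities at an IR outcome are finite and nonnegative.

\begin{definition}[Setwise stability]
An outcome $Y'$ \textbf{blocks} $Y$ if $Z=Y'\setminus Y$ is nonempty and, for each $i\in N(Z)$, the bundle $Y_i'$ is IR and $u_i(Y')>u_i(Y)$. An IR outcome that no outcome blocks is \textbf{setwise stable}, or simply \textbf{stable}.
\end{definition}

An outcome is \textbf{regulator-optimal} if it is best for $r$ among the IR outcomes. By \citet[Propositions~4 and~7]{H26}, a regulator-optimal outcome exists for every $v_r$, and each such outcome is stable.

\begin{lemma}[Replacement]\label{lem:replace}
If $Y$ is stable, there is no nonempty IR outcome $Y'$ with $u_i(Y')>u_i(Y)$ for all $i\in N(Y')$.
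\end{lemma}

Indeed, such a $Y'$ is not a subset of $Y$, because $Y$ is IR. So $Y'\setminus Y$ is nonempty and $Y'$ blocks $Y$.

\subsection{Marginal values}

For a set function $f$ that is finite on the subsets of $S$, write
\[
 \Delta_wf(S)=f(S)-f(S\setminus\{w\}),\qquad
 M[f](S)=\sum_{w\in S}\Delta_wf(S).
\]
If $f$ is submodular, then $\Delta_wf(T)\ge\Delta_wf(S)$ for $w\in T\subseteq S$.

\begin{lemma}[Marginal test]\label{lem:test}
Let $v_i$ be submodular and finite at $S\subseteq\Omega_i$. A bundle with portfolio $S$ is IR for $i$ if and only if $t_i^w\le\Delta_wv_i(S)$ for all $w\in S$. Its utility is at least $\sum_{w\in S}(\Delta_wv_i(S)-t_i^w)$.
\end{lemma}

Necessity follows from deleting one contract. Deleting the contracts for $D\subseteq S$ one at a time lowers utility by at least $\sum_{w\in D}(\Delta_wv_i(S)-t_i^w)$. This gives sufficiency, and $D=S$ gives the last claim.

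Consequently, the regulator's utility at an IR outcome with portfolio $\Psi$ is at most
\[
 R(\Psi)=v_r(\Psi)+\sum_{i\in J}M[v_i](\Psi).
\]
Let $R^*$ be the maximum of $R$ over feasible portfolios.

To draw ordinary agents into a block, the regulator must give them rebates. A rebate may make the regulator want to cancel the contract that carries it, which in turn removes the rebates of the other signatories. The next lemma resolves this for all agents at once.

\begin{lemma}[Rebates]\label{lem:rebate}
Let $v_r$ be arbitrary, let $\Psi$ be feasible, and let $a_i\ge0$ for $i\in J$. There is an IR outcome $Y'$ such that $u_i(Y')\ge a_i$ for all $i\in J\cap N(Y')$ and
\[
 u_r(Y')\ge R(\Psi)-\sum_{i\in J}a_iH(|\Psi_i|).
\]
\end{lemma}

For the proof, define for $S\subseteq\Psi$
\[
 g(S)=v_r(S)+\sum_{i\in J}\sum_{w\in S_i}\Delta_wv_i(\Psi),
 \qquad P(S)=g(S)-\sum_{i\in J}a_iH(|S_i|).
\]
Let $\Phi$ maximize $P$, and put $J'=J\cap N(\Phi)$. Let $Y'$ have portfolio $\Phi$, with each ordinary signatory $i$ of $w$ paying the regulator $\Delta_wv_i(\Psi)-a_i/|\Phi_i|$. Since $\Delta_wv_i(\Psi)\le\Delta_wv_i(\Phi)$, Lemma~\ref{lem:test} shows that each $i\in J'$ has an IR bundle with utility at least $a_i$.

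For $S\subseteq\Phi$, the choice of $\Phi$ and the inequality $H(k)-H(j)\ge(k-j)/k$, for $j\le k$, give
\[
 g(\Phi)-g(S)\ge\sum_{i\in J'}a_i\bigl(H(|\Phi_i|)-H(|S_i|)\bigr)
 \ge\sum_{i\in J'}a_i\,\frac{|\Phi_i|-|S_i|}{|\Phi_i|}.
\]
The last sum is the amount of rebates that the regulator saves by keeping only $S$. Hence its bundle is IR. Finally, $u_r(Y')=g(\Phi)-\sum_{i\in J'}a_i\ge P(\Phi)\ge P(\Psi)$, which proves the lemma.

\begin{corollary}\label{cor:R}
For arbitrary $v_r$, a regulator-optimal outcome gives the regulator $R^*$. Every stable outcome $Y$ and every feasible $\Psi$ satisfy
\begin{equation}\label{eq:R}
 R(\Psi)\le u_r(Y)+\sum_{i\in J}H(|\Psi_i|)\,u_i(Y).
\end{equation}
\end{corollary}

The first claim is the case $a_i=0$ of Lemma~\ref{lem:rebate}. If \eqref{eq:R} failed, taking $a_i=u_i(Y)+\varepsilon$ with small $\varepsilon>0$ would give $u_r(Y')>u_r(Y)\ge0$. Then $Y'$ would be nonempty and would contradict Lemma~\ref{lem:replace}.

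The following known identity (\citealp{HM89,C14}) recovers total values from marginal values. A short proof is included in the appendix.

\begin{lemma}[Random partition]\label{lem:cycles}
Let $\mathcal P$ be the partition of a finite set $\Psi$ into the cycles of a uniformly random permutation. Every $f:2^\Psi\to\R$ with $f(\varnothing)=0$ satisfies
\[
 f(\Psi)=\E\sum_{S\in\mathcal P}M[f](S).
\]
The expected number of parts of size $k\le|\Psi|$ is $1/k$. The expected number of parts that meet a given $T\subseteq\Psi$ is $H(|T|)$.
\end{lemma}

\section{Markets with a submodular regulator}\label{sec:submod}

\subsection{A welfare theorem}

\begin{proposition}[Marginal surplus]\label{prop:marginal}
Suppose $v_r$ is submodular. Every stable outcome $Y$ and every feasible $\Psi$ satisfy
\[
 M[W](\Psi)\le\sum_{i\in N(\Psi)}u_i(Y).
\]
In particular, if all valuations are constrained additive, every stable outcome maximizes surplus.
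\end{proposition}

Suppose the inequality fails. Put $a_i=u_i(Y)+\varepsilon$ and $a(K)=\sum_{i\in K}a_i$, with $\varepsilon>0$ so small that $M[W](\Psi)>a(N(\Psi))$. Choose an inclusion-minimal $\Phi\subseteq\Psi$ with $M[W](\Phi)>a(N(\Phi))$. It is nonempty. Let $s_w=\Delta_wW(\Phi)$. For nonempty $D\subseteq\Phi$, submodularity of $W$ and minimality of $\Phi$ give
\[
 M[W](\Phi)-\sum_{w\in D}s_w\le M[W](\Phi\setminus D)\le a(N(\Phi\setminus D)).
\]
Hence
\[
 \sum_{w\in D}s_w>a\bigl(N(\Phi)\setminus N(\Phi\setminus D)\bigr).
\]
Taking $D=\{w\}$ shows that $s_w>0$. Taking $D=\bigcup_{i\in K}\Phi_i$, for nonempty $K\subseteq N(\Phi)$, shows that $\sum_{w\in D}s_w>a(K)$.

Regard $s_w$ as a supply that can be sent to the signatories of $w$, and $a_i$ as the demand of $i\in N(\Phi)$. The supply--demand theorem (\citealp{G57}) says that all demands can be met if no group's demand exceeds the supply adjacent to it. We have just verified this condition. After distributing any unused supply, we obtain $y_i^w\ge0$ with
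\[
 \sum_{i\in N(w)}y_i^w=s_w\quad(w\in\Phi),\qquad
 \sum_{w\in\Phi_i}y_i^w\ge a_i\quad(i\in N(\Phi)).
\]
The payments $t_i^w=\Delta_wv_i(\Phi)-y_i^w$ sum to zero for each $w$. By Lemma~\ref{lem:test}, they define an IR outcome in which each $i\in N(\Phi)$ receives at least $a_i>u_i(Y)$. This contradicts Lemma~\ref{lem:replace}. For constrained additive valuations, $M[W]=W$ on feasible portfolios, which gives the last claim.

\begin{proposition}[Harmonic welfare bound]\label{prop:harmonic}
Suppose $v_r$ is submodular. Every stable outcome $Y$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $W^*\le\sum_{i\in I}H(|\Psi_i^*|)\,u_i(Y)\le H(m)\,W(Y)$;
\item $W^*\le(e+\ln d)\,W(Y)$.
\end{enumerate}
\end{proposition}

For part (i), partition $\Psi^*$ as in Lemma~\ref{lem:cycles} and apply Proposition~\ref{prop:marginal} to each part:
\[
 W^*=\E\sum_{S\in\mathcal P}M[W](S)
 \le\E\sum_{S\in\mathcal P}\sum_{i\in N(S)}u_i(Y)
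 =\sum_{i\in I}H(|\Psi_i^*|)\,u_i(Y).
\]
Part (ii) removes the dependence on the regulator's portfolio, which grows with the market. It is proved in the appendix.

\begin{remark}[Unregulated markets]
The proofs of Proposition~\ref{prop:marginal} and of part (i) do not use the presence of a common signatory. Both results therefore hold in every quasilinear multilateral market with submodular valuations, whenever a stable outcome exists.
\end{remark}

\subsection{Application: an exclusive license}

A public agency may license only one of two firms. The licensee then signs a separate bilateral agreement with the agency for each service it operates. The agency's valuation is $-\infty$ on portfolios that involve both firms and zero otherwise, so it maximizes revenue subject to exclusivity.

\begin{example}[Sharpness for the best stable outcome]\label{ex:license}
Firm~1 has $m\ge2$ agreements and $v_1(S)=H(|S|)$. Firm~2 has one agreement, worth $1+\varepsilon<H(m)$ with $\varepsilon>0$. Then $W^*=H(m)$ and $d=m$.

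We have $M[v_1](S)=1$ for every nonempty $S$. An IR outcome without firm~2 therefore gives the agency at most $1$, and it is blocked by licensing firm~2 at the price $1+\varepsilon/2$. Hence every stable outcome has surplus $1+\varepsilon$. The factor in Proposition~\ref{prop:harmonic}(i) is thus exact, and the factor in part (ii) is exact up to an additive constant.
\end{example}

A legislator might try to do better by giving the agency another objective. Suppose each firm has $m$ possible agreements, and continue to measure surplus by $v_1+v_2$. A \textbf{mandate} is a complete and transitive preference of the agency over outcomes that ranks violations of exclusivity below the empty outcome. It may depend on the agreements and payments in any way, but it is fixed before the valuations are known. We require that a regulator-optimal outcome exist for all submodular valuations. Such an outcome is stable by \citet[Proposition~1]{H26}, which allows any preference for the regulator.

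\begin{proposition}[Revenue is a minimax mandate]\label{prop:mandate}
For every mandate, there are GS valuations of the two firms such that $W^*=H(m)$ and some regulator-optimal outcome has surplus at most $1$. Under revenue maximization, every stable outcome has surplus at least $W^*/H(m)$ for all submodular valuations.
\end{proposition}

The second claim follows from Proposition~\ref{prop:harmonic}. For the first, give both firms the valuation $H(|S|)$ and let $Y$ be regulator-optimal. If $Y$ is empty, we are done. Otherwise it involves only one firm, say firm~1, with a portfolio $T$. Replace $v_1$ by the GS valuation equal to $|S|/|T|$ on subsets of $T$ and to $-\infty$ elsewhere. By Lemma~\ref{lem:test}, $Y$ remains IR. Every outcome that is now IR was IR before, because $1/|T|\le1/|S|$ for nonempty $S\subseteq T$. So $Y$ remains regulator-optimal. Its surplus is now $1$, while firm~2 can still produce $H(m)$.

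\section{Markets with a more general regulator}\label{sec:subadd}

Existence needs no assumption on the regulator's valuation, but a welfare guarantee does.

\begin{example}[Unbounded loss]\label{ex:unbounded}
Firm~1 has two bilateral agreements $x$ and $y$ with the regulator and values each nonempty portfolio at $1$. Firm~2 has one bilateral agreement $z$, worth $\varepsilon\in(0,1)$. The regulator values $\varnothing$, $\{x,y\}$, and $\{z\}$ at zero and all other portfolios at $-\infty$. Since $R(\{x,y\})=0$, an IR outcome without $z$ gives the regulator zero and is blocked by $z$ at the price $\varepsilon/2$. Every stable outcome therefore has surplus $\varepsilon$, although $W^*=1$ and $m=2$.
\end{example}

Subadditivity rules out this example. It preserves the harmonic guarantee for the best stable outcome, but not for the worst. Let
\[
 G(k)=\sum_{j=1}^k\frac{H(j)}{j}=\Bigl(\frac12+o(1)\Bigr)\ln^2k.
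\]

\begin{proposition}[Subadditive regulators]\label{prop:subadd}
Consider markets in which $v_r$ is subadditive.
\begin{enumerate}[label=(\roman*)]
\item Every regulator-optimal outcome $Y$ satisfies $W^*\le H(m)\,u_r(Y)\le H(m)\,W(Y)$.
\item Every stable outcome $Y$ satisfies $W^*\le G(m)\,W(Y)$.
\item There is a sequence of such markets, with two ordinary agents and $m\to\infty$, that have stable outcomes $Y$ with $W^*\ge(1-o(1))\,G(m)\,W(Y)$.
\end{enumerate}
\end{proposition}

All subsets of $\Psi^*$ are feasible. Partition $\Psi^*$ at random, applying subadditivity to $v_r$ and Lemma~\ref{lem:cycles} to each ordinary valuation. This gives
\[
 W^*\le\E\sum_{S\in\mathcal P}R(S).
\]
The expected number of parts is $H(m)$ and $R(S)\le R^*$, which proves (i). For stable $Y$, inequality \eqref{eq:R} gives $R(S)\le H(|S|)\,W(Y)$ for nonempty $S$. The expected number of parts of size $k$ is $1/k$, which proves (ii). The markets in (iii) are constructed in the appendix.

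Example~\ref{ex:license} shows that no selection improves on (i). Together, Propositions~\ref{prop:harmonic} and~\ref{prop:subadd} and Examples~\ref{ex:license} and~\ref{ex:unbounded} establish the table in the introduction.

\section{Replicated markets}\label{sec:rep}

In Example~\ref{ex:license}, a single agreement displaces many, so the regulator violates GS. The rival firm also accounts for all of the realized surplus. We now show that a logarithmic loss needs neither feature.

\subsection{Collapse to the regulator's optimum}

Fix a \textbf{base market} with $\ell\ge1$ agreements and arbitrary $v_r$. In this section $R^*$ refers to the base market. Fix $\theta>R^*$ and an integer $q\ge2$. Take $q^2$ copies of the base market, each with its own ordinary agents and agreements, and all with the same regulator. Each of these $q^2\ell$ local agreements uses its own \textbf{permit}.

Now add two firms $A$ and $B$ and a set $E$ of \textbf{venture agreements}, each signed by $r$, $A$, and $B$. A venture agreement uses one production \textbf{slot} of $A$, one slot of $B$, and one permit. The permit may be that of a local agreement or an auxiliary one. A portfolio is \textbf{compatible} if it uses no permit or slot twice.

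\begin{lemma}[A small venture]\label{lem:venture}
Let $\rho=(2q+1)\ell$. One can choose $q^2\ell+4q\ell$ venture agreements so that:
\begin{enumerate}[label=(\roman*)]
\item every compatible subset of $E$ has at most $\rho$ elements;
\item the compatible subsets with $\rho$ elements are $q^2$ sets $E_c$, one for each copy $c$;
\item $E_c$ uses all permits of copy $c$ and no permit of any other copy.
\end{enumerate}
\end{lemma}

The construction is in the appendix. In the resulting \textbf{augmented market}, the regulator's valuation is the sum of its base valuations over the copies, unless a permit is used twice, in which case it is $-\infty$. Firm $A$ values a portfolio $S$ at $0$ and firm $B$ values it at $\theta|S|$, except that each firm assigns $-\infty$ if one of its own slots is used twice.

The two firms have unit demand for each slot, independently across slots. Their valuations are therefore submodular and GS. The same holds for the regulator, permit by permit, if its base valuation is additive. The venture creates a surplus of at most $\theta(2q+1)\ell$, which vanishes relative to the number $q^2$ of copies.

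\begin{proposition}[Collapse]\label{prop:collapse}
The augmented market has a stable outcome. In every stable outcome, one copy signs no contracts, and the contracts of each other copy form a regulator-optimal outcome of the base market.
\end{proposition}

Existence holds because the ordinary agents are submodular. For an outcome $Y$, let $Y^c$ be its restriction to copy $c$, viewed as an outcome of the base market. On compatible portfolios, utilities are additive across copies and across individual venture contracts. Hence $Y$ is IR if and only if its portfolio is compatible, each $Y^c$ is IR, and each venture contract gives a nonnegative payoff to each of its three signatories. These three payoffs sum to $\theta$. In particular, any nonnegative division of $\theta\rho$ among $r$, $A$, and $B$ can be implemented on any $E_c$ by spreading it evenly over the contracts.

Let $Y$ be stable, and let $\xi_r,\xi_A,\xi_B\ge0$ be the total payoffs from its venture contracts. We have $0\le u_r(Y^c)\le R^*$ for each copy $c$.

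\emph{Step 1: the venture occupies a copy.} Suppose that $Y$ has fewer than $\rho$ venture contracts. Take any copy $c$, cancel $Y^c$, and replace the venture contracts by contracts on $E_c$ that give $\xi_A+\eta$ to $A$ and $\xi_B+\eta$ to $B$. The regulator gains at least $\theta-2\eta-R^*$, which is positive for small $\eta>0$. The new outcome is IR, and only $r$, $A$, and $B$ sign new contracts, so it blocks $Y$. By Lemma~\ref{lem:venture}, the venture portfolio of $Y$ is therefore some $E_c$, and $Y^c=\varnothing$. Fix this $c$.

If $R^*=0$, every IR outcome of the base market is regulator-optimal and we are done. So assume $R^*>0$. For each $\eta\in(0,R^*)$, Lemma~\ref{lem:rebate} with small positive $a_i$ yields a nonempty IR base outcome $Y_\eta$ that gives the regulator more than $R^*-\eta$ and every other signatory a positive utility.

\emph{Step 2: $\xi_r>0$.} The ordinary agents of copy $c$ have utility zero. If $\xi_r=0$, then canceling the venture and signing $Y_\eta$ in copy $c$ blocks $Y$.

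\emph{Step 3: every other copy yields $R^*$.} Suppose that $u_r(Y^{c'})=R^*-\delta$ for some $c'\ne c$ and $\delta>0$. Choose $\eta>0$ with $2\eta\le\xi_r$ and $3\eta<\delta$. Cancel $Y^{c'}$, move the venture to $E_{c'}$ with payoffs
\[
 (\xi_r-2\eta,\ \xi_A+\eta,\ \xi_B+\eta),
\]
and sign $Y_\eta$ in the vacated copy $c$. The new outcome is IR. Firms $A$ and $B$ gain, as do the ordinary signatories of $Y_\eta$, and the regulator gains more than $\delta-3\eta>0$. Nobody else signs a new contract, so $Y$ is blocked. This contradiction proves the proposition.

The economic force is the short-side principle of the glove market (\citealp{SS69}). The venture leaves room for only $q^2-1$ copies, and the excluded copy bids against all the others. Because copies can bid only with marginal values, this competition changes which agreements are signed as well as who receives the surplus.

\subsection{Application: selling permits to firms with gross substitutes}

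An agency sells permits in many regions and cares only about revenue. Its sole constraint is that it cannot sell a permit twice. Each region has one local firm with diminishing returns, and a consortium of two firms bids jointly for permits.

\begin{corollary}[Logarithmic loss under gross substitutes]\label{cor:gs}
For all integers $k,\ell\ge2$, there is such a market with at most $4k^2\ell^3$ agreements in which:
\begin{enumerate}[label=(\roman*)]
\item every valuation, including the regulator's, is GS;
\item the consortium's agreements can create at most a fraction $6/k$ of $W^*$;
\item without the consortium, a surplus-maximizing outcome is stable;
\item with the consortium, every stable outcome $Y$ satisfies
$W(Y)\le\dfrac{1+7/k}{H(\ell)}\,W^*$.
\end{enumerate}
\end{corollary}

Let the base market have $v_r=0$ and one firm with $\ell$ agreements, valued at $H(|S|)+1/k$ for nonempty $S$. This is a concave function of $|S|$ and hence GS. Here $R(S)=1+1/k$ if $|S|=1$ and $R(S)=1$ if $|S|\ge2$. Every regulator-optimal outcome thus has one contract and surplus $1+1/k$.

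Form the augmented market with $\theta=2$ and $q=k\ell$. It has $2q^2\ell+4q\ell\le4k^2\ell^3$ agreements and satisfies (i). We have $W^*\ge q^2H(\ell)$, while the venture is worth at most $2(2q+1)\ell\le6q^2/k$. This gives (ii). By Proposition~\ref{prop:collapse}, every stable outcome has surplus at most $q^2(1+1/k)+6q^2/k$, which gives (iv).

For (iii), sign all local agreements at price zero. This is IR and maximizes surplus in the market without the consortium. A local firm could gain only through a contract with a negative price, and no IR bundle of the regulator contains one. So the outcome is stable.

Taking $k=\lceil\ln\ell\rceil+1$ and $\ell\to\infty$, the best stable outcome loses a factor of at least $(\frac13-o(1))\ln|\Omega|$. Proposition~\ref{prop:harmonic} bounds the loss by $1+\ln|\Omega|$. The worst-case loss under GS is therefore of order $\ln|\Omega|$, although we do not determine the leading constant.

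\begin{remark}[Bilateral agreements]
The proof of Proposition~\ref{prop:collapse} also works if firm $A$ is removed and its slot constraints are given to another signatory of the venture. All agreements in Corollary~\ref{cor:gs} are then bilateral, and (ii)--(iv) still hold. Giving the constraints to $B$ yields an ordinary auction of items with one constrained additive bidder and otherwise GS bidders. Giving them to the regulator yields a market with GS firms and a regulator who enforces two overlapping families of caps.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cycles}}

Let $n=|\Psi|$. A given subset of size $k$ is a cycle with probability $(k-1)!\,(n-k)!/n!=1/\bigl(k\binom nk\bigr)$. Hence the expected number of parts of size $k$ is $1/k$.

Let $f_k$ be the average of $f$ over the subsets of size $k$. The average of $M[f]$ over these subsets is $k(f_k-f_{k-1})$. Therefore
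\[
 \E\sum_{S\in\mathcal P}M[f](S)=\sum_{k=1}^n(f_k-f_{k-1})=f(\Psi).
\]
Finally, erasing the elements outside $T$ from the cycles produces a uniformly random permutation of $T$. Its cycles correspond to the parts that meet $T$, and their expected number is $H(|T|)$.

\subsection{Proof of Proposition~\ref{prop:harmonic}(ii)}

Let $\Phi^p$ contain each agreement of $\Psi^*$ independently with probability $p$, and let $F(p)=\E\,W(\Phi^p)$. Differentiating this polynomial gives
\[
 pF'(p)=p\sum_{w\in\Psi^*}\E\bigl[W(\Phi^p\cup\{w\})-W(\Phi^p\setminus\{w\})\bigr]
 =\E\,M[W](\Phi^p).
\]
By Proposition~\ref{prop:marginal}, this is at most $W(Y)$. Integrating $F'$ from $1/d$ to $1$ yields
\begin{equation}\label{eq:integrate}
 W^*=F(1)\le F(1/d)+W(Y)\ln d.
\end{equation}
It remains to show that $F(1/d)\le e\,W(Y)$. Put $p=1/d$ and $\Phi=\Phi^p$. For $S\subseteq\Psi^*$, define
\[
 \bar v_i(S)=v_i(S)-\sum_{w\in S}\Delta_wv_i(\Psi^*)\quad(i\in J),\qquad
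 \bar v_r(S)=v_r(S)+\sum_{i\in J}\sum_{w\in S}\Delta_wv_i(\Psi^*).
\]
On the subsets of $\Psi^*$ we then have
\[
 W=\bar v_r+\sum_{i\in J}\bar v_i,\qquad
 R=\bar v_r+\sum_{i\in J}M[\bar v_i].
\]
Each $\bar v_i$ is submodular. Its marginal values at $\Psi^*$ are zero if $i\in J$. For the regulator they equal $\Delta_wW(\Psi^*)$, which is nonnegative because $\Psi^*$ maximizes $W$. So all these functions are nondecreasing and nonnegative.

Fix $i\in J$ and let $\sigma_i=\sum_{w\in\Psi_i^*}\bar v_i(\{w\})$. Subadditivity gives $\E\,\bar v_i(\Phi)\le p\sigma_i$. The random variable $M[\bar v_i](\Phi)$ is nonnegative and equals $\bar v_i(\{w\})$ when $\Phi_i=\{w\}$. For $w\in\Psi_i^*$, this event has probability at least $p(1-1/d)^{d-1}\ge p/e$, where $0^0=1$. Thus $\E\,M[\bar v_i](\Phi)\ge p\sigma_i/e$.

Since $\bar v_r\ge0$, summing over agents gives $F(1/d)\le e\,\E R(\Phi)$. Moreover, $\E H(|\Phi_i|)\le\E|\Phi_i|\le1$ for $i\in J$, so \eqref{eq:R} gives $\E R(\Phi)\le W(Y)$. Substituting in \eqref{eq:integrate} completes the proof.

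\subsection{Proof of Proposition~\ref{prop:subadd}(iii)}

Fix $K\ge2$, and put $L=\lceil H(K)^2\rceil$ and $\gamma=1+H(K)/L$. There are $L$ colors, with $K$ agreements of each color, all signed by $r$ and by the ordinary agents $1$ and $2$. One further agreement $z$ is signed by $r$ and agent~1. Write $S^c$ for the agreements of color $c$ in $S$, and define
\begin{align*}
 v_1(S)&=\begin{cases}0&\text{if }z\notin S,\\ \gamma&\text{if }S=\{z\},\\ -\infty&\text{otherwise,}\end{cases}
 \qquad\qquad v_2(S)=\frac1L\sum_{c=1}^LG(|S^c|),\\
 v_r(S)&=\begin{cases}H(|S\setminus\{z\}|)&\text{if }S\setminus\{z\}\text{ has at most one color},\\0&\text{otherwise.}\end{cases}
\end{align*}
The valuation $v_1$ is constrained additive. The increments $H(k)/k$ of $G$ are nonincreasing, so $v_2$ is submodular, and
\[
 M[v_2](S)=\frac1L\sum_{c=1}^LH(|S^c|).
\]
The valuation $v_r$ is subadditive. If a disjoint union has at most one color, this follows from concavity of $H$, and otherwise it follows from $v_r\ge0$.

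We claim that agent~1 receives at most $\gamma$ at each IR outcome whose portfolio $S$ is nonempty and omits $z$. Let $n(T)$ be the regulator's net receipts on $T\subseteq S$. Agent~1's utility equals agent~2's payments minus $n(S)$. By Lemma~\ref{lem:test}, it is at most $M[v_2](S)-n(S)$.

Suppose $S$ has one color and $k$ elements. The regulator does not gain by deleting a single contract, so $n(\{w\})\ge-1/k$ for each $w\in S$. Agent~1 therefore receives at most $H(k)/L+1\le\gamma$.

Suppose $S$ has several colors, and let $c$ be a most frequent one. Then $v_r(S)=0$. The regulator gains neither by keeping only $S\setminus S^c$ nor by keeping only $S^c$. These two conditions give, respectively, the two inequalities in
\[
 n(S)\ge n(S\setminus S^c)\ge H(|S^c|).
\]
Since $M[v_2](S)\le H(|S^c|)$, agent~1 receives at most zero. This proves the claim.

Let $Y$ consist of $z$ with zero payments. It is IR, and $u_1(Y)=W(Y)=\gamma$. Suppose that $Y'$ blocks $Y$. Agent~1 signs every agreement, so $u_1(Y')>\gamma$. If $Y'$ contains a contract for $z$, it contains no other contract, and the regulator's utility is negative, which is impossible. Otherwise all three agents sign new contracts, so $Y'$ is IR, contrary to the claim. Hence $Y$ is stable.

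Signing all colored agreements yields $G(K)$, so $W^*/W(Y)\ge G(K)/\gamma$. Every feasible portfolio has at most $LK$ agreements, so $m\le LK$. As $K\to\infty$, we have $\gamma\to1$ and $\ln(LK)/\ln K\to1$. Therefore
\[
 \frac{W^*}{W(Y)}\ge(1-o(1))\,G(LK)\ge(1-o(1))\,G(m).
\]
The ratio tends to infinity, so $m\to\infty$ by part (ii).

\subsection{Proof of Lemma~\ref{lem:venture}}

Index the copies by $c=(g,h)$ with $g,h\in\{1,\dots,q\}$, and the base agreements by $j\in\mathbb Z/\ell\mathbb Z$. Let $\pi_{g,h,j}$ be the permit of agreement $j$ in copy $(g,h)$. The auxiliary permits are $\lambda_{g,j}$ and $\mu_{h,j}$. Firm $A$ has the slots $\alpha_{0,j}$, $\alpha_{g,j}$, and $\alpha'_{h,j}$, and firm $B$ has the slots $\beta_{0,j}$, $\beta_{h,j}$, and $\beta'_{g,j}$. Each firm thus has $\rho=(2q+1)\ell$ slots. For all $g$, $h$, and $j$, the venture agreements are as follows.
\begin{center}
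\begin{tabular}{@{}llll@{}}
\toprule
Agreement & Permit & Slot of $A$ & Slot of $B$\\
\midrule
$z_{g,h,j}$ & $\pi_{g,h,j}$ & $\alpha_{g,j}$ & $\beta_{h,j}$\\
$x_{g,j}$ & $\lambda_{g,j}$ & $\alpha_{g,j}$ & $\beta'_{g,j}$\\
$x'_{g,j}$ & $\lambda_{g,j+1}$ & $\alpha_{0,j}$ & $\beta'_{g,j}$\\
$y_{h,j}$ & $\mu_{h,j}$ & $\alpha'_{h,j}$ & $\beta_{h,j}$\\
$y'_{h,j}$ & $\mu_{h,j+1}$ & $\alpha'_{h,j}$ & $\beta_{0,j}$\\
\bottomrule
\end{tabular}
\end{center}
There are $q^2\ell+4q\ell$ of them. Each uses a slot of $A$, which proves (i).

Let $S\subseteq E$ be compatible with $|S|=\rho$. Then $S$ uses every slot of both firms exactly once. Because of the slot $\beta'_{g,j}$, it contains exactly one of $x_{g,j}$ and $x'_{g,j}$. If it contains $x'_{g,j}$, then the permit $\lambda_{g,j+1}$ excludes $x_{g,j+1}$, so it contains $x'_{g,j+1}$. For each $g$, therefore, $S$ contains either all the $x_{g,j}$ or all the $x'_{g,j}$.

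The slots $\alpha_{0,j}$ are each used exactly once, so the second alternative occurs for exactly one index $g^*$. By the same argument, $S$ contains all the $y'_{h,j}$ for exactly one index $h^*$ and all the $y_{h,j}$ for each $h\ne h^*$. The slots that remain are $\alpha_{g^*,j}$ and $\beta_{h^*,j}$, and only the agreements $z_{g^*,h^*,j}$ can fill them. Hence $S$ equals
\[
 E_{(g^*,h^*)}=\bigcup_j\Bigl(\{z_{g^*,h^*,j},\,x'_{g^*,j},\,y'_{h^*,j}\}
 \cup\{x_{g,j}:g\ne g^*\}\cup\{y_{h,j}:h\ne h^*\}\Bigr).
\]
Conversely, each of these sets is compatible and has $\rho$ elements. The local permits it uses are exactly those of copy $(g^*,h^*)$. This proves (ii) and (iii).

\begin{thebibliography}{99}

\bibitem[Anshelevich et al.(2008)]{ADKTWR08}
Anshelevich, E., A. Dasgupta, J. Kleinberg, \'E. Tardos, T. Wexler, and T. Roughgarden (2008). The price of stability for network design with fair cost allocation. \emph{SIAM Journal on Computing} 38, 1602--1623.

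\bibitem[Babaioff et al.(2014)]{BNP14}
Babaioff, M., N. Nisan, and R. Paes Leme (2014). Price competition in online combinatorial markets. arXiv:1401.1559.

\bibitem[Balcan et al.(2008)]{BBM08}
Balcan, M.-F., A. Blum, and Y. Mansour (2008). Item pricing for revenue maximization. \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 50--59.

\bibitem[Bando and Hirai(2021)]{BH21}
Bando, K., and T. Hirai (2021). Stability and venture structures in multilateral matching. \emph{Journal of Economic Theory} 196, 105292.

\bibitem[Casajus(2014)]{C14}
Casajus, A. (2014). Potential, value, and random partitions. \emph{Economics Letters} 125, 164--166.

\bibitem[Epstein et al.(2009)]{EFM09}
Epstein, A., M. Feldman, and Y. Mansour (2009). Strong equilibrium in cost sharing connection games. \emph{Games and Economic Behavior} 67, 51--68.

\bibitem[Feldman et al.(2015)]{FGL15}
Feldman, M., N. Gravin, and B. Lucier (2015). On welfare approximation and stable pricing. arXiv:1511.02399.

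\bibitem[Fu et al.(2012)]{FKL12}
Fu, H., R. Kleinberg, and R. Lavi (2012). Conditional equilibrium outcomes via ascending price processes with applications to combinatorial auctions with item bidding. \emph{Proceedings of the 13th ACM Conference on Electronic Commerce}, 586.

\bibitem[Gale(1957)]{G57}
Gale, D. (1957). A theorem on flows in networks. \emph{Pacific Journal of Mathematics} 7, 1073--1082.

\bibitem[Garey and Johnson(1979)]{GJ79}
Garey, M. R., and D. S. Johnson (1979). \emph{Computers and Intractability}. W. H. Freeman.

\bibitem[Hart and Mas-Colell(1989)]{HM89}
Hart, S., and A. Mas-Colell (1989). Potential, value, and consistency. \emph{Econometrica} 57, 589--614.

\bibitem[Hatfield et al.(2013)]{HKNOW13}
Hatfield, J. W., S. D. Kominers, A. Nichifor, M. Ostrovsky, and A. Westkamp (2013). Stability and competitive equilibrium in trading networks. \emph{Journal of Political Economy} 121, 966--1005.

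\bibitem[Huang(2023)]{H23}
Huang, C. (2023). Multilateral matching with scale economies. arXiv:2310.19479.

\bibitem[Huang(2026)]{H26}
Huang, C. (2026). Stable matching under regulation. arXiv:2610.34412.

\bibitem[Kelso and Crawford(1982)]{KC82}
Kelso, A. S., and V. P. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1483--1504.

\bibitem[Rosenthal(1973)]{R73}
Rosenthal, R. W. (1973). A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory} 2, 65--67.

\bibitem[Shapley and Shubik(1969)]{SS69}
Shapley, L. S., and M. Shubik (1969). Pure competition, coalitional power, and fair division. \emph{International Economic Review} 10, 337--362.

\end{thebibliography}
\end{document}
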